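# Spectral gaps accelerate derivative-free methods for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A norm descent method that uses only residual evaluations is given for nonlinear equations whose Jacobian is symmetric and has, at every point of $\mathbb R^n$, its eigenvalues in a fixed union of $k$ compact intervals not containing zero. No separability, fixed eigenspaces or modulus of continuity of the Jacobian is assumed. For fixed $k$, the number of evaluations is independent of $n$ and depends only polylogarithmically on the separation of the intervals. If the moduli of the positive and negative intervals do not overlap, it matches the lower bound for deterministic methods on linear systems up to logarithmic factors. In general it exceeds that bound by a further factor that measures the overlap. For two positive clusters of fixed relative width, the optimal deterministic complexity is shown to be $\Theta(\ln\kappa\,\ln(1/\varepsilon))$, where $\kappa$ is the condition number.

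*Keywords:* Symmetric nonlinear equations; Derivative-free method; Norm descent; Eigenvalue clusters; Evaluation complexity

## 1. Introduction

We study the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\nabla g(x)$ is symmetric. Such systems describe minimizers, saddle points and KKT points. Quasi-Newton methods that solve (1.1) from values of $g$ alone were developed by Li and Fukushima [1], Gu et al. [2], and Yuan and Lu [3]. Their rate results are asymptotic. The analysis in [3] also assumes that the Jacobian is positive definite and that the BFGS matrix approximates it well along every search direction.

Global bounds without such an assumption are known in terms of the extreme eigenvalues. If the spectrum lies in $[m,M]\subset(0,\infty)$, Nesterov's method [4] converges at a rate governed by $\sqrt{M/m}$. If it lies in

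$$[-L_-,-\mu_-]\cup[\mu_+,L_+], \tag{1.2}$$

Su, Zhang and Zhao [5] reduce the residual by a factor $\varepsilon$ with

$$O\!\left(\frac{\max\{L_+,L_-\}^2}{\mu_+\mu_-}\ln\frac1\varepsilon\right) \tag{1.3}$$

evaluations; see also [6].

For linear systems much more is true. Krylov methods exploit the shape of the whole spectrum, and the empty ranges between clusters cost very little [7]. Kelner et al. [8] extended this to sums of strongly convex functions acting on fixed, unknown, orthogonal subspaces. Oymak [9] treated two fixed subspaces with weak coupling.

The purpose of this paper is to show that the location of the eigenvalues is enough, even for indefinite nonlinear systems. Suppose that the spectrum of $\nabla g(x)$ lies, for all $x$, in a union $S$ of $k$ disjoint compact intervals with $0\notin S$. Put

$$m=\min_{s\in S}|s|,\quad M=\max_{s\in S}|s|,\quad \kappa=\frac Mm,\quad S_\pm=\{t>0:\pm t\in S\},$$

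$$\kappa_\pm=\exp\int_{S_\pm}\frac{dt}t,\qquad \Lambda=\exp\int_{S_+\cap S_-}\frac{dt}t .$$

Thus $\kappa_+\kappa_-$ is the product of the condition numbers of the individual intervals, and $\Lambda$ measures the moduli that occur with both signs. Theorem 4.1 shows that the residual can be halved, from any point, with at most

$$C^k(1+\ln\kappa)^{6k-3}\,\Lambda\sqrt{\kappa_+\kappa_-} \tag{1.4}$$

evaluations, where $C$ is an absolute constant. For fixed $k$ this has three consequences.

- If each interval has bounded relative width, the cost is polylogarithmic in $\kappa$, whatever the signs of the intervals.
- If $\Lambda$ is bounded, and in particular if the Jacobian is positive definite, (1.4) is optimal among deterministic methods up to logarithmic factors (Theorem 5.1). Nonlinear systems are then essentially no harder than linear ones with the same spectral set.
- For the class (1.2), $\kappa_\pm=L_\pm/\mu_\pm$ and $\Lambda=\max\{1,\min\{L_+,L_-\}/\max\{\mu_+,\mu_-\}\}$. If $\mu_+=\mu_-$ and $\kappa_-$ is bounded, the factor of order $\kappa_+^2$ in (1.3) becomes $\sqrt{\kappa_+}$, up to logarithms.

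For $S=[-M,-m]\cup[m,M]$ we obtain no improvement on (1.3).

Alternating long and short steps goes back to the ravine method [10] and is also used in [8,9]. Accelerating inexact shifted solves is the idea of [11]. The main new estimate is Lemma 3.3, which replaces the fixed subspaces of [8,9]. It is related in spirit to the rigidity of near-isometries [12].

Section 2 states the algorithms. Section 3 analyzes one spectral gap, and Section 4 proves (1.4). Lower bounds are given in Section 5. All norms are Euclidean.

## 2. Algorithms

The first algorithm is designed for two positive clusters $[m,cm]\cup[M/c,M]$, where $c\ge1$.

**Algorithm 1.**

Step 0: Choose $x_0$. Put $N=\lceil2c(1+\ln(M/m))\rceil$, $A=90c^{5/2}$, $B=4A^2$ and $j:=0$.

Step 1: Starting from $x_j$, take $2N$ short steps $x\leftarrow x-g(x)/M$. Call the result $\bar x_j$.

Step 2: Put $x_{j+1}=\bar x_j-g(\bar x_j)/(B^2m)$ and $j:=j+1$. Go to Step 1.

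The general algorithm solves auxiliary symmetric equations $G(u)=0$ whose Jacobian eigenvalues have moduli in $[\ell,L]$. Write $\rho=L/\ell$. Three basic iterations are used.

**(I)** For eigenvalues in $[\ell,16\ell]\cup[L/16,L]$, use Algorithm 1 with $(m,M,c)=(\ell,L,16)$.

**(II)** For eigenvalues in $[\ell,L]$, use Nesterov's method. With $q=\rho^{-1/2}$ and $v_0=u_0$,

$$y_i=\frac{u_i+qv_i}{1+q},\qquad u_{i+1}=y_i-\frac{G(y_i)}L,\qquad v_{i+1}=(1-q)v_i+qy_i-\frac q\ell G(y_i).$$

**(III)** For eigenvalues of either sign, start from $y=u_i$ and repeat $y\leftarrow u_i+G(y)/(2L)$ exactly $\lceil\log_2(11\rho)\rceil$ times. Then put

$$u_{i+1}=u_i-\frac{G(y)-G(u_i)}{3L}.$$

We next choose a sequence of shifts. Consider the integers $i$ with $m/4<2^i<4M$. The sign $\pm$ is *blocked* at $i$ if $S_\pm$ meets $(2^{i-1},2^{i+1})$, and is *free* otherwise. Divide these integers into maximal consecutive runs on which the set of free signs is constant. At the largest and the smallest integer both signs are free. Each of these two integers is a run by itself, since a sign is blocked at its neighbor.

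In every run that has a free sign, choose one such sign. Select $\pm2^i$, with that sign, at the two ends of the run (once, if the ends coincide). List the selected numbers as $\sigma_1,\dots,\sigma_{r-1}$ in order of decreasing modulus, and put $\sigma_r=0$. Define

$$p_0(x)=x,\qquad p_j(x)=g(x)-\sigma_jx\quad(1\le j\le r).$$

Each level $j$ is assigned bounds $\ell_j,L_j$ and a basic iteration.

- For $j=1$, take $(\ell_j,L_j)=(|\sigma_1|/2,\,2|\sigma_1|)$ and (III).
- For $j=r$, take $(\ell_j,L_j)=(1/2,\,2)$ and (III).
- For $1<j<r$, take $(\ell_j,L_j)=(|\sigma_j/\sigma_{j-1}|/4,\,4)$. Use (I) if $\sigma_{j-1},\sigma_j$ belong to one run with two free signs. Use (II) if they belong to one run with one free sign. Otherwise use (III).

Put $\rho_j=L_j/\ell_j$ and $\nu_j=\lceil\log_2(C_1^2\rho_j^3)\rceil$, where $C_1$ is the absolute constant of Lemma 4.2. The following procedure starts from a point $x$ at which $g$ is known and approximately solves $p_j(\cdot)=z$.

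**Procedure $P_j(x,z)$.**

Step 1: If $j=0$, evaluate $g(z)$ and return $z$.

Step 2: Otherwise apply the basic iteration of level $j$, from $u_0=p_{j-1}(x)$, to

$$G(u)=p_j\big(p_{j-1}^{-1}(u)\big)-z, \tag{2.1}$$

for the number of steps given by Lemma 4.2. Whenever $G(u)$ is requested, apply $P_{j-1}(\cdot,u)$ successively $\nu_j$ times, starting from $x$. Call the result $\tilde x(u)$, and use $p_j(\tilde x(u))-z$ in place of $G(u)$.

Step 3: If $\hat u$ is the output of the basic iteration, return $\tilde x(\hat u)$.

**Algorithm 2.**

Step 0: Choose $x_0$ and $\varepsilon\in(0,1)$. Put $i:=0$.

Step 1: Stop if $\|g(x_i)\|\le\varepsilon\|g(x_0)\|$.

Step 2: Put $x_{i+1}=P_r(x_i,0)$ and $i:=i+1$. Go to Step 1.

**Remark a.** Every returned point is one at which $g$ has already been evaluated. Algorithm 2 stores $O(k)$ vectors and uses neither derivatives of $g$ nor values of a potential.

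## 3. Convergence across a spectral gap

**Assumption A.** The map $g$ is continuously differentiable on $\mathbb R^n$. For every $x$, the matrix $\nabla g(x)$ is symmetric and its eigenvalues belong to the set $S$ of Section 1.

**Assumption B.** Assumption A holds with $S\subset[m,cm]\cup[M/c,M]$, where $c\ge1$.

**Remark b.** These assumptions do not give fixed invariant subspaces. Let $D$ be a nonsingular diagonal $2\times2$ matrix with distinct entries, and let $Q(x)$ be the rotation through the angle $\omega\ln(1+\|x\|^2)$. The Hessian of $\frac12x^{T}Q(x)DQ(x)^{T}x$ is $Q(x)DQ(x)^{T}+O(\omega)$, uniformly in $x$. For small $\omega>0$ its eigenvalues stay close to those of $D$, while its eigenvectors take every direction. Compare [5, Example 2.9].

**Lemma 3.1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with symmetric Jacobians whose eigenvalues have moduli in $[\ell,L]$, $\ell>0$. Then $G$ is a diffeomorphism and*

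$$\ell\|x-y\|\le\|G(x)-G(y)\|\le L\|x-y\|.$$

**Proof.** By Hadamard's theorem [13, Theorem 5.3.10], a continuously differentiable map of $\mathbb R^n$ with uniformly bounded inverse Jacobians is a diffeomorphism. The Jacobians of $G$ and $G^{-1}$ have norms at most $L$ and $1/\ell$. □

In particular, (1.1) has a unique solution $x^*$. By symmetry, $g=\nabla f$ for some function $f$. Write

$$D(x,y)=f(x)-f(y)-g(y)^{T}(x-y).$$

In the rest of this section put

$$\mu=cm,\qquad\lambda=M/c,\qquad\theta=\sqrt{\mu\lambda}=\sqrt{mM}.$$

The condition $\kappa\ge2c^2$ is equivalent to $\lambda\ge2\mu$. The next lemma is a shifted form of the signed Polyak–Łojasiewicz inequality in [5, Proposition 2.6].

**Lemma 3.2.** *Let Assumption B hold and $\kappa\ge2c^2$. Then, for all $x,y$,*

$$0\le D(x,y)\le\mu\|x-y\|^2+\frac1\lambda\|g(x)-g(y)\|^2. \tag{3.1}$$

**Proof.** The left inequality holds because $f$ is convex. Take $\sigma\in(\mu,\lambda)$. By Lemma 3.1, $G(x)=g(x)-\sigma x$ is a diffeomorphism. Every eigenvalue of $(\nabla G)^{-1}$ is at most $1/(\lambda-\sigma)$. Put $h=G(x)-G(y)$ and $x(t)=G^{-1}(G(y)+th)$. Integration along this curve gives

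$$D(x,y)-\frac\sigma2\|x-y\|^2=\int_0^1t\,h^{T}\nabla G(x(t))^{-1}h\,dt\le\frac{\|h\|^2}{2(\lambda-\sigma)}.$$

Since $g$ is monotone, $\|h\|^2\le\|g(x)-g(y)\|^2+\sigma^2\|x-y\|^2$. Let $\sigma\downarrow\mu$, and use $2(\lambda-\mu)\ge\lambda$ and $\mu^2/\lambda\le\mu/2$. □

For a linear map, one can remove the part of the residual belonging to the upper cluster by a very small displacement. We now prove a nonlinear counterpart.

**Lemma 3.3.** *Let Assumption B hold and $\kappa\ge2c^2$. For every $x$ there is a point $y$ such that*

$$\theta\|x-y\|=\|g(y)\|\le10c\left(m\|x-x^*\|+\kappa^{-1/2}\|g(x)\|\right). \tag{3.2}$$

**Proof.** The map $\pi(v)=v+g(v)/\theta$ is a diffeomorphism. Monotonicity of $g$ and (3.1) give

$$0\le D(a,b)\le\mu\|\pi(a)-\pi(b)\|^2 .$$

Put $R=\|x-x^*\|+\|g(x)\|/\theta$. We may assume $R>0$. Let $W=\{v:\|\pi(v)-\pi(x)\|\le R\}$. The identity

$$(g(a)-g(x))^{T}(b-x)=D(x,a)+D(b,x)-D(b,a)$$

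shows that

$$-4\mu R^2\le(g(a)-g(x))^{T}(b-x)\le2\mu R^2\qquad(a,b\in W). \tag{3.3}$$

Define $y$ by $\pi(y)=x$, so that $g(y)=\theta(x-y)$. Both $y$ and $x^*$ lie in $W$. If $g(y)=0$ there is nothing to prove. Otherwise, since $\pi$ is onto, there is $b\in W$ with

$$(b-x)+\frac{g(b)-g(x)}\theta=R\frac{g(y)}{\|g(y)\|}.$$

Take the inner product with $g(y)$ and use $g(x^*)=0$. This yields

$$\begin{aligned}
R\|g(y)\|={}&(g(y)-g(x))^{T}(b-x)-(g(x^*)-g(x))^{T}(b-x)\\
&-(g(b)-g(x))^{T}(y-x).
\end{aligned}$$

By (3.3), the right side is at most $10\mu R^2$. Hence $\|g(y)\|\le10\mu R$, which is (3.2). □

Algorithm 2 uses inexact values. We therefore allow every value of $g$ used below to contain an arbitrary error of norm at most $\eta$.

**Lemma 3.4.** *Let Assumption B hold and $\kappa\ge2c^2$. Let $z_{i+1}=z_i-(g(z_i)+e_i)/M$ with $\|e_i\|\le\eta$. With $N$ and $A$ as in Algorithm 1,*

$$\|g(z_N)\|\le A\left(m\|z_0-x^*\|+\kappa^{-1/2}\|g(z_0)\|+\eta\right). \tag{3.4}$$

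**Proof.** Take $y$ from Lemma 3.3 with $x=z_0$. Put $\beta=\|g(y)\|+\eta$ and $\phi(z)=D(z,y)$. The function $\phi$ is convex, has an $M$-Lipschitz gradient, and attains its minimum value $0$ at $y$. The iteration is gradient descent on $\phi$ with gradient errors of norm at most $\beta$.

An exact gradient step does not increase the distance to $y$. Since $N\kappa^{-1/2}\le4c$, it follows that

$$\theta\|z_i-y\|\le\beta+N\theta\beta/M\le5c\beta\qquad(0\le i\le N).$$

The descent lemma and (3.1) now give

$$\begin{aligned}
\phi(z_{i+1})&\le\phi(z_i)-\frac{\|\nabla\phi(z_i)\|^2}{2M}+\frac{\beta^2}{2M}\\
&\le\Big(1-\frac1{2c}\Big)\phi(z_i)+\frac{\theta^2\|z_i-y\|^2+\beta^2}{2M}\\
&\le\Big(1-\frac1{2c}\Big)\phi(z_i)+\frac{13c^2\beta^2}M .
\end{aligned}$$

Also $\phi(z_0)\le M\|z_0-y\|^2/2\le\kappa\beta^2/(2M)$ and $(1-1/(2c))^N\le1/\kappa$. Therefore $\phi(z_N)\le27c^3\beta^2/M$. Using $\|\nabla\phi\|^2\le2M\phi$, we obtain

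$$\|g(z_N)\|\le\|g(y)\|+\sqrt{54}\,c^{3/2}\beta\le9c^{3/2}\beta .$$

Together with (3.2), this proves (3.4). □

**Theorem 3.1.** *Let Assumption B hold, and run Algorithm 1 with evaluation errors of norm at most $\eta$. Then*

$$\|g(\bar x_j)\|\le B\Big(1-\frac1{2B^2}\Big)^j\|g(x_0)\|+8B^3N\eta . \tag{3.5}$$

*All iterates lie within distance $\|x_0-x^*\|+8B^2N\eta/m$ of $x^*$. With exact values, fixed $c$ and $\varepsilon\le1/2$, the residual is reduced by the factor $\varepsilon$ in $O((1+\ln\kappa)\ln(1/\varepsilon))$ evaluations.*

**Proof.** Put $d_j=\|x_j-x^*\|$ and $E_j=d_j+2N\eta/m$. Each short step increases the distance to $x^*$ by at most $\eta/M$. Thus all points in Step 1 lie within $E_j$ of $x^*$. Note that $\eta\le mE_j$.

Suppose $\kappa\ge2c^2$. Since $\|g(x_j)\|\le ME_j$, Lemma 3.4 bounds the residual after $N$ steps by $3A\sqrt\kappa\,mE_j$. A second application gives

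$$\|g(\bar x_j)\|\le A(2+3A)mE_j\le BmE_j. \tag{3.6}$$

If $\kappa<2c^2$, the bound $\|g(\bar x_j)\|\le BmE_j$ holds simply because $M\le Bm$.

Put $\alpha=1/(B^2m)$. Strong monotonicity and (3.6) imply

$$\|\bar x_j-\alpha g(\bar x_j)-x^*\|^2\le(1-2\alpha m)E_j^2+\alpha^2B^2m^2E_j^2=(1-B^{-2})E_j^2 .$$

With $\gamma=1-1/(2B^2)$, we get $d_{j+1}\le\gamma d_j+(2N+1)\eta/m$. Hence

$$E_j\le\gamma^jd_0+8B^2N\eta/m .$$

The assertions follow from (3.6) and $md_0\le\|g(x_0)\|$. □

## 4. Global complexity

We first check that each level receives a problem of the assigned kind.

**Lemma 4.1.** *Let Assumption A hold. Every $p_j$ is a diffeomorphism. The map (2.1) has symmetric Jacobians, whose eigenvalues have moduli in $[\ell_j,L_j]$ and satisfy the requirement of the basic iteration of level $j$.*

**Proof.** Each nonzero shift $\sigma$ has a free sign at its scale. Hence

$$\tfrac12\max\{|s|,|\sigma|\}\le|s-\sigma|\le2\max\{|s|,|\sigma|\}\qquad(s\in S). \tag{4.1}$$

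Lemma 3.1 therefore applies to every $p_j$.

At $u=p_{j-1}(x)$ we have $\nabla G(u)=\nabla p_j(x)\nabla p_{j-1}(x)^{-1}$. The two factors are symmetric and commute, so their product is symmetric. Its eigenvalues are $s-\sigma_1$ if $j=1$, and

$$\psi(s)=\frac{s-\sigma_j}{s-\sigma_{j-1}}$$

otherwise, where $s$ runs through the eigenvalues of $\nabla g(x)$. The bounds on the moduli follow from (4.1), together with $|\sigma_1|\ge2M$ and $|\sigma_{r-1}|\le m/2$.

If $\sigma_{j-1}$ and $\sigma_j$ belong to one run, no point of $S$ lies between them. Then $\psi>0$ on $S$. If both signs are free on that run, each $s\in S$ satisfies $|s|\le|\sigma_j|/2$ or $|s|\ge2|\sigma_{j-1}|$. By (4.1), $\psi(s)$ lies in $[\ell_j,16\ell_j]$ in the first case and in $[L_j/16,L_j]$ in the second. □

Thus the auxiliary equations of types (I) and (II) are positive definite even when (1.1) is indefinite.

**Lemma 4.2.** *There is an absolute constant $C_1\ge4$ with the following property. Let $G$ satisfy the hypothesis of Lemma 3.1 and the spectral requirement of (I), (II) or (III). Put $w=0$, $1/2$ or $2$, respectively, and $\Delta=\|G(u_0)\|$. Suppose all evaluation errors have norm at most*

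$$\eta=\frac{\Delta}{C_1\rho^2}.$$

*After a number of steps depending only on $\rho$ and the type, the iteration produces $\hat u$ with $\|G(\hat u)\|\le\Delta/4$. It requests at most $C_1\rho^w(1+\ln\rho)^2$ values. All requested points, and $\hat u$, lie within $C_1\Delta/\ell$ of $u_0$.*

**Proof.** Write $G=\nabla F$, and let $u^*$ be its zero. Then $\|u_0-u^*\|\le\Delta/\ell$.

*Type (I).* Apply Theorem 3.1 with $c=16$. Here $B$ is absolute and $N=O(1+\ln\rho)$. For large $C_1$, an absolute number of cycles suffices.

*Type (II).* Put $V_i=F(u_i)-F(u^*)+\frac\ell2\|v_i-u^*\|^2$. We recall why an exact step gives $V_{i+1}\le(1-q)V_i$. We have $F(u_{i+1})\le F(y_i)-\|G(y_i)\|^2/(2L)$. Expand $\|v_{i+1}-u^*\|^2$, and use the convexity of the squared norm and $q(v_i-y_i)=y_i-u_i$. The result is

$$\begin{aligned}
V_{i+1}+F(u^*)\le{}&(1-q)\Big[F(y_i)+G(y_i)^{T}(u_i-y_i)+\tfrac\ell2\|v_i-u^*\|^2\Big]\\
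&+q\Big[F(y_i)+G(y_i)^{T}(u^*-y_i)+\tfrac\ell2\|y_i-u^*\|^2\Big].
\end{aligned}$$

By strong convexity, the right side is at most $(1-q)V_i+F(u^*)$.

An error changes $u_{i+1}$ by at most $\eta/L$ and $v_{i+1}$ by at most $\eta/\sqrt{\ell L}$. The function $\sqrt{F-F(u^*)}$ is $\sqrt{L/2}$-Lipschitz, because $\|G\|^2\le2L(F-F(u^*))$. Consequently

$$\sqrt{V_{i+1}}\le(1-q/2)\sqrt{V_i}+\eta/\sqrt L .$$

Since $V_0\le\Delta^2/\ell$, we obtain

$$\sqrt{\ell V_i}\le(1-q/2)^i\Delta+2\eta .$$

Now $\|G(u_i)\|\le\sqrt{2LV_i}$, and $u_i,v_i,y_i$ lie within $\sqrt{2V_i/\ell}$ of $u^*$. Thus $O(\sqrt\rho\,(1+\ln\rho))$ steps suffice.

*Type (III).* We use a one-sided version of the Moreau merit function of [5]:

$$\Psi(u)=\max_y\{F(y)-L\|y-u\|^2\}-F(u).$$

The quadratic upper and lower bounds for $F$ give

$$\frac{\|G(u)\|^2}{6L}\le\Psi(u)\le\frac{\|G(u)\|^2}{2L}. \tag{4.2}$$

The maximizer $y(u)$ is the fixed point of the $\frac12$-contraction $y\mapsto u+G(y)/(2L)$. It is $2$-Lipschitz in $u$, and

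$$\frac{\|G(u)\|}{3L}\le\|y(u)-u\|\le\frac{\|G(u)\|}L .$$

Hence $\nabla\Psi(u)=G(y(u))-G(u)$ is $3L$-Lipschitz. By Lemma 3.1 and (4.2),

$$\|\nabla\Psi(u)\|^2\ge\ell^2\|y(u)-u\|^2\ge\frac{2L}{9\rho^2}\Psi(u).$$

The inner iteration ends within $\|G(u_i)\|/(11\rho L)+\eta/L$ of $y(u_i)$. The outer step therefore uses $\nabla\Psi(u_i)+e_i$, where $\|e_i\|\le\|G(u_i)\|/(11\rho)+3\eta$. It follows that

$$\Psi(u_{i+1})\le\Psi(u_i)-\frac{\|\nabla\Psi(u_i)\|^2}{6L}+\frac{\|e_i\|^2}{6L}\le\Big(1-\frac1{54\rho^2}\Big)\Psi(u_i)+\frac{3\eta^2}L .$$

By (4.2),

$$\|G(u_i)\|^2\le3\Big(1-\frac1{54\rho^2}\Big)^i\Delta^2+972\rho^2\eta^2 .$$

So $O(\rho^2)$ outer steps suffice, each with $O(1+\ln\rho)$ values. The points $u_i$ stay within $O(\Delta/\ell)$ of $u^*$, and the inner points stay within $O(\Delta/L)$ of $u_i$. □

**Lemma 4.3.** *Let Assumption A hold. For all $x,z$, the point $x'=P_j(x,z)$ satisfies*

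$$\|p_j(x')-z\|\le\tfrac12\|p_j(x)-z\|. \tag{4.3}$$

*Let $w_j$ be the exponent of Lemma 4.2 for level $j$. The number $T_j$ of evaluations of $g$ made by $P_j$ satisfies $T_0=1$ and*

$$T_j\le C_2\,\rho_j^{w_j}(1+\ln\rho_j)^3\,T_{j-1}, \tag{4.4}$$

*where $C_2$ is absolute.*

**Proof.** The case $j=0$ is immediate. Assume (4.3) at level $j-1$, and put $\Delta=\|p_j(x)-z\|=\|G(u_0)\|$. The value supplied in place of $G(u)$ is exactly $G(\tilde u)$, where $\tilde u=p_{j-1}(\tilde x(u))$. By the induction hypothesis,

$$\|\tilde u-u\|\le2^{-\nu_j}\|u_0-u\|.$$

If $\|u-u_0\|\le C_1\Delta/\ell_j$, the error is therefore at most

$$2^{-\nu_j}C_1\rho_j\Delta\le\frac\Delta{C_1\rho_j^2}.$$

Each requested point depends only on earlier values. Induction over the requests shows that the error bound and the distance bound of Lemma 4.2 both hold throughout. At the returned point,

$$\|p_j(\tilde x(\hat u))-z\|\le\frac\Delta4+\frac\Delta{C_1\rho_j^2}\le\frac\Delta2 .$$

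Each request, and the final step, makes $\nu_j=O(1+\ln\rho_j)$ calls to $P_{j-1}$. This proves (4.4). □

We can now establish the main theorem.

**Theorem 4.1.** *Let Assumption A hold. From every starting point, the iterates of Algorithm 2 satisfy $\|g(x_{i+1})\|\le\frac12\|g(x_i)\|$. The algorithm stops after at most*

$$C^k(1+\ln\kappa)^{6k-3}\,\Lambda\sqrt{\kappa_+\kappa_-}\;\lceil\log_2(1/\varepsilon)\rceil$$

*evaluations of $g$, where $C$ is an absolute constant.*

**Proof.** Since $p_r=g$, the first assertion is (4.3). It remains to bound $T_r$.

Each interval of $S$ blocks one sign on a consecutive set of integers. Hence there are at most $2k+1$ runs, and $r\le4k+3$. The runs contribute to the levels as follows.

- A run of length $h\ge2$ with a free sign gives one level with $\rho_j=16\cdot2^{h-1}$. Its exponent is $0$ if both signs are free and $1/2$ otherwise.
- A run of length $h$ with no free sign gives one level with $\rho_j=16\cdot2^{h+1}$ and exponent $2$.
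- Every other level has $\rho_j\le32$.

The first and last runs have length one and a free sign. So at most $2k-1$ levels are of the first two kinds. Also $h\le\log_2\kappa+5$.

Let $n_1$ and $n_2$ count the integers at which exactly one sign and both signs, respectively, are blocked. Multiplying the inequalities (4.4) gives

$$T_r\le C_3^k(1+\ln\kappa)^{3(2k-1)}\,2^{n_1/2+2n_2} \tag{4.5}$$

with an absolute constant $C_3$. If $n_\pm$ counts the integers at which the sign $\pm$ is blocked, then

$$\tfrac12n_1+2n_2=\tfrac12(n_++n_-)+n_2 .$$

For at most $6k$ integers $i$, the interval $[2^{i-1},2^{i+1}]$ contains the modulus of an endpoint of $S$. At any other $i$, a blocked sign $\pm$ implies $[2^{i-1},2^i]\subset S_\pm$. These dyadic intervals have disjoint interiors, and each has logarithmic length $\ln2$. Hence

$$n_\pm\le\log_2\kappa_\pm+6k,\qquad n_2\le\log_2\Lambda+6k .$$

Substitution in (4.5) completes the proof. □

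**Remark c.** It is enough to know $m$, $M$ and $k$. The procedure $P_r$ depends on $S$ only through its blocked signs, for which there are at most $(C(1+\ln\kappa))^{2k}$ possibilities. Run the corresponding procedures in turn, one evaluation at a time, and accept the first output that halves the residual. The cost is multiplied by at most the number of possibilities.

## 5. Lower bounds

A *deterministic method* starts from $x_0=0$, evaluates $g$ at $N$ adaptively chosen points, and then returns a point. It may know $S$ and may do arbitrary computation between evaluations. Define

$$\mathcal E_N(S)=\inf\Big\{\max_{s\in S}|P(s)|:\ P\text{ a real polynomial},\ \deg P\le N,\ P(0)=1\Big\}.$$

The following reduction is classical; see [14]. We include its proof.

**Lemma 5.1.** *Let $n\ge3N+2$. For every deterministic method there is an affine map $g$ satisfying Assumption A for which the returned point $x$ has $\|g(x)\|\ge\mathcal E_N(S)\|g(0)\|$ and $g(0)\ne0$.*

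**Proof.** We may assume $\mathcal E_N(S)>0$. By the minimax theorem, there is a probability measure $\tau$ on $S$ with $\int P^2d\tau\ge\mathcal E_N(S)^2$ for all admissible $P$. By Carathéodory's theorem, we may take it to have $d\le2N+1$ atoms. Necessarily $d\ge N+1$.

Let $J$ be the matrix of multiplication by $s$ in the orthonormal polynomial basis of $L^2(\tau)$. It is symmetric and tridiagonal, its spectrum lies in $S$, and $\|P(J)e_1\|^2=\int P^2d\tau$. Fix $s_0\in S$. For $U=(u_1,\dots,u_d)$ with orthonormal columns, put

$$g(x)=s_0x+U(J-s_0I)U^{T}x-u_1 .$$

Let $y_1,\dots,y_N$ be the evaluation points and $y_{N+1}$ the returned point. When $y_t$ is announced, choose $u_t$ orthogonal to $y_1,\dots,y_t$ and to the earlier columns. Choose the columns after $u_{N+1}$ orthogonal to all the $y_t$. This is consistent, since tridiagonality makes $g(y_t)$ depend only on $u_1,\dots,u_t$.

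Now $U^{T}y_{N+1}$ lies in the span of $e_1,\dots,e_N$, which is the span of $e_1,Je_1,\dots,J^{N-1}e_1$. Hence $U^{T}g(y_{N+1})=-P(J)e_1$ for an admissible $P$. Since $\|g(0)\|=1$, the lemma follows. □

The next estimates use the potential-theoretic method described in [7]. Related lower bounds for positive clusters appear in [8].

**Theorem 5.1.** *Let $S$ be as in Section 1, with $\kappa_+\kappa_->1$. Suppose that a deterministic method reduces the residual by the factor $\varepsilon\in(0,1)$, with $N$ evaluations, on every affine map satisfying Assumption A in a dimension $n\ge3N+2$.*

*(i) Then $N\ge\frac12\big(\sqrt{\kappa_+\kappa_-}-1\big)\ln(1/\varepsilon)$.*

*(ii) If $S=[m,cm]\cup[M/c,M]$ with $c>1$ and $\kappa\ge4c^2$, then*

$$N\ge\frac{\ln\kappa\,\ln(1/\varepsilon)}{2\gamma_c^2},\qquad\gamma_c=\ln\Big(1+\frac{8c}{c-1}\Big).$$

**Proof.** Let $P$ be admissible and put $b=\max_S|P|$. By Lemma 5.1, it suffices to bound $b$ from below.

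(i) On the complement of $S$ in the Riemann sphere, define

$$H(z)=\frac14\int_S\frac{\operatorname{sign}s}{s-z}\,ds,\qquad\varphi(z)=\tanh H(z).$$

This is a signed version of a function of Pommerenke [15]. For real $z\notin S$, $H(z)$ is real. For nonreal $z$,

$$|\operatorname{Im}H(z)|\le\frac14\int_S\frac{|\operatorname{Im}z|}{|s-z|^2}\,ds<\frac\pi4 .$$

Thus $\varphi$ is analytic, $|\varphi|<1$ and $\varphi(\infty)=0$. The maximum principle applied to $P\varphi^N$ gives

$$b\ge\varphi(0)^N=\left(\frac{\sqrt{\kappa_+\kappa_-}-1}{\sqrt{\kappa_+\kappa_-}+1}\right)^N,$$

since $H(0)=\frac14\ln(\kappa_+\kappa_-)$. Now use $\ln(1+t)\le t$.

(ii) Scale so that $m=1$. For an interval $I=[\alpha,\beta]$, let $\Gamma_I$ be the Green function of its complement with pole at infinity. With $\zeta=(2z-\alpha-\beta)/(\beta-\alpha)$, the formula $\Gamma_I=\ln|\zeta+\sqrt{\zeta^2-1}|$ gives

$$\ln|\zeta|\le\Gamma_I(z)\le\ln(1+2|\zeta|).$$

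On $|z|=\kappa$ we therefore have $\Gamma_{[1,c]}\ge\frac12\ln\kappa$ and

$$\ln|P|\le\ln b+N\Gamma_{[\kappa/c,\kappa]}\le\ln b+N\gamma_c .$$

The subharmonic function

$$\ln|P|-\ln b-\frac{2N\gamma_c}{\ln\kappa}\,\Gamma_{[1,c]}$$

is thus nonpositive on the boundary of $\{|z|<\kappa\}\setminus[1,c]$, and hence at $0$. Since $\Gamma_{[1,c]}(0)\le\gamma_c$, we obtain $b\ge\exp(-2N\gamma_c^2/\ln\kappa)$. □

Part (i) shows that, for fixed $k$ and bounded $\Lambda$, Theorem 4.1 is optimal up to logarithmic factors. Part (ii) shows that, for fixed $c>1$, Theorem 3.1 is optimal up to a constant.

## 6. Conclusion

Gaps in the spectrum of a symmetric Jacobian can be exploited globally from residual values alone, provided the spectral inclusion holds on all of $\mathbb R^n$. For a fixed number of intervals and up to logarithms, a range of moduli with ratio $\rho$ costs a factor $1$ if it contains no spectrum, $\sqrt\rho$ if it contains one sign, and at most $\rho^2$ if it contains both.

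We have not proved that the overlap factor $\Lambda$ is necessary, and the logarithmic powers in Theorem 4.1 are not sharp. The constants are very large, so the results concern worst-case complexity and make no claim about practical performance.

## References

[1] D. Li, M. Fukushima, A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations, SIAM Journal on Numerical Analysis 37 (1999) 152–172.

[2] G.-Z. Gu, D.-H. Li, L. Qi, S.-Z. Zhou, Descent directions of quasi-Newton methods for symmetric nonlinear equations, SIAM Journal on Numerical Analysis 40 (2002) 1763–1774.

[3] G. Yuan, X. Lu, A new backtracking inexact BFGS method for symmetric nonlinear equations, Computers and Mathematics with Applications 55 (2008) 116–129.

[4] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[5] H. Su, L. Zhang, J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

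[6] H. Su, L. Zhang, J. Zhao, Descent–ascent structure of uniform nondegeneracy, arXiv:2610.06115, 2026.

[7] T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Review 40 (1998) 547–578.

[8] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, in: Conference on Learning Theory, 2022.

[9] S. Oymak, Provable super-convergence with a large cyclical learning rate, IEEE Signal Processing Letters 28 (2021) 1645–1649.

[10] I.M. Gelfand, M.L. Tsetlin, The principle of nonlocal search in automatic optimization systems, Doklady Akademii Nauk SSSR 137 (1961) 295–298.

[11] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, in: Advances in Neural Information Processing Systems 28, 2015.

[12] F. John, Rotation and strain, Communications on Pure and Applied Mathematics 14 (1961) 391–413.

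[13] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[14] A.S. Nemirovsky, Information-based complexity of linear operator equations, Journal of Complexity 8 (1992) 153–175.

[15] Ch. Pommerenke, Über die analytische Kapazität, Archiv der Mathematik 11 (1960) 270–277.
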